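# Worst case analysis of forward Relax and Fix heuristics on a strong formulation of the joint replenishment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relax and Fix heuristics can be arbitrarily bad on the aggregated formulation of the uncapacitated single-item lot-sizing problem, but they are exact on its facility location formulation. We ask whether this formulation still protects them when several items share a setup. For the joint replenishment problem with time-invariant setup costs, its integrality gap is below 2. Nevertheless, the heuristic that fixes all setup variables in $n$ consecutive non-overlapping time windows of equal length has worst case ratio $\Theta(n)$, already for two items. If the holding costs are also time-invariant and the number of items is arbitrary, the ratio is $\Theta(n/\log n)$. Both lower bounds persist when windows of the same length overlap, and the second is attained on instances whose integrality gap tends to 1. Tripling the costs of the relaxed periods in every subproblem reduces the ratio to at most 3.

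**Keywords:** Lot-sizing; joint replenishment; relax and fix heuristics; strong formulations; worst case analysis

## 1 Introduction

A forward Relax and Fix heuristic builds a production plan by moving a time window over the planning horizon. Setup variables are fixed before the window, binary inside it and continuous after it. The linear programming (LP) relaxation thus serves as a forecast of what the current decisions will cost later, and one expects a better relaxation to give a better plan.

The known worst case results agree with this expectation. Absi and van den Heuvel (2019) show that the heuristic has an unbounded worst case ratio on the aggregated formulation of the uncapacitated single-item problem, whose relaxation is very weak. They also observe that it is optimal on the facility location formulation, whose relaxation is exact. They leave strengthened formulations and other problems for future research.

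In applications the relaxation is often good without being exact. This raises two questions. Does a small integrality gap imply a small worst case ratio? If not, how fast can the errors of successive iterations accumulate?

We answer both for the joint replenishment problem (JRP) with time-invariant setup costs, in which uncapacitated items are linked only by a common setup. We use the facility location formulation and fix both joint and item setups. With $T$ periods and non-overlapping windows of length $\ell$, there are $n=\lceil T/\ell\rceil$ iterations. The worst case ratio is 1 for one item, and it jumps to $\Theta(n)$ for two items with time-varying holding costs. Our main result concerns the classical model, with time-invariant holding costs and any number of items. There the ratio is $\Theta(n/\log n)$, and the lower bound holds on instances for which the relaxation is asymptotically exact.

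Section 2 describes the heuristic and related work. Section 3 contains the worst case analysis. Section 4 examines the integrality gap of the bad instances and gives a modified heuristic with a constant ratio. Section 5 lists open questions.

## 2 Relax and Fix heuristics for the JRP

### 2.1 The model and the heuristic

We write $[s,t]$ for $\{s,\dots,t\}$. There are $N$ items and $T$ periods. Item $i$ has demand $d_{it}\ge0$ in period $t$, and its total demand is positive. Carrying one unit from $t$ to $t+1$ costs $h_{it}\ge0$. Each order of item $i$ costs $K_i\ge0$, and each period with an order costs an additional $K_0>0$. There is no initial inventory and no backlogging.

Let $y_s$ and $z_{is}$ indicate the joint setup and the setup of item $i$ in period $s$. For $d_{it}>0$ and $s\le t$, let $x_{ist}$ be the fraction of $d_{it}$ ordered in period $s$, and put $c_{ist}=d_{it}(h_{is}+\dots+h_{i,t-1})$. The facility location formulation is

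$$\min\ \sum_s\Big(K_0y_s+\sum_iK_iz_{is}\Big)+\sum_{i,s,t}c_{ist}x_{ist}\tag{1}$$

$$\text{s.t.}\quad \sum_{s\le t}x_{ist}=1\qquad\text{for all } i,t\text{ with }d_{it}>0,\tag{2}$$

$$0\le x_{ist}\le z_{is},\qquad z_{is}\le y_s,\tag{3}$$

$$y_s,z_{is}\in\{0,1\}.\tag{4}$$

We denote its optimal value by $C^*$ and the value of its LP relaxation by $C^{LP}$.

A *forward scheme* with $n$ iterations consists of windows $I_k=[\alpha_k,\beta_k]$ with
$$1=\alpha_1<\dots<\alpha_n,\qquad \beta_1\le\dots\le\beta_n=T,\qquad \alpha_{k+1}\le\beta_k+1.$$
In subproblem $(P_k)$, the variables $y$ and $z$ are fixed before $I_k$, binary in $I_k$, and relaxed to values between 0 and 1 after $I_k$. The heuristic solves $(P_k)$ to optimality and fixes $y$ and $z$ in $[\alpha_k,\alpha_{k+1}-1]$. The solution of $(P_n)$ is the final plan, and its cost is denoted by $C^H$.

The *non-overlapping scheme of length $\ell$* has $I_k=[(k-1)\ell+1,\min\{k\ell,T\}]$. All our results hold however ties between optimal solutions are broken.

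### 2.2 Literature review

Relax and Fix is described in general terms by Wolsey (1998). Belvaux and Wolsey (2000) and Akartunalı and Miller (2009) apply it to multi-item models strengthened with $(l,S)$ inequalities. These inequalities describe the convex hull of the single-item problem (Barany et al., 1984), for which the facility location formulation of Krarup and Bilde (1977) is also exact.

The closest work is that of Absi and van den Heuvel (2019). Their instances have time-invariant parameters and give an unbounded ratio for every fixed window length. They exploit the big-$M$ constraints, and the authors point out that their bounds do not carry over to strengthened formulations.

The JRP is strongly NP-hard (Arkin et al., 1989). Joneja (1990) gives a forward heuristic with a bounded worst case ratio. Levi et al. (2006) prove $C^*\le2C^{LP}$, and the factor was reduced to 1.8 by Levi et al. (2008) and to 1.791 by Bienkowski et al. (2014). Federgruen and Tzur (1994) and Federgruen et al. (2007) obtain asymptotically optimal time-partitioning heuristics for models with joint setups, under boundedness assumptions on the data. We make no such assumptions, and our bad instances contain very small demands. We know of no earlier tight worst case bound for Relax and Fix on a strong formulation of an NP-hard lot-sizing problem.

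Some of our tools are standard. Expression (5) below underlies the formulations of Pochet and Wolsey (1994). Rounding with a random offset, as in Property 1, is used by Levi et al. (2008). Inflating an estimate of the remaining cost, as in Section 4.2, is the idea of weighted heuristic search (Pohl, 1970).

## 3 Analyzing Relax and Fix heuristics for the JRP

### 3.1 Preliminaries

By a *solution* we mean a feasible solution of the LP relaxation. Unless we specify $x$, it is chosen optimally for the given $z$. For a set $A$ of periods, let $y(A)=\sum_{s\in A}y_s$, and define $z_i(A)$ likewise. It is optimal to serve a demand from the latest periods first, so the holding cost of $d_{it}$ is

$$d_{it}\sum_{s<t}h_{is}\big(1-z_i([s+1,t])\big)^+.\tag{5}$$

The *deadline* of an item is its first period with positive demand. A *schedule* for the item is a set of order periods, the first of which is not after the deadline. The cost of an item, or of a schedule, consists of the item's own setup and holding costs.

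**Property 1** *The cost of item $i$ in a solution equals the smallest expected cost of a random schedule $S$ with $\Pr(s\in S)=z_{is}$ for all $s$.*

**Proof** Averaging over a random schedule gives a feasible $x$ of the same cost. Conversely, draw $\theta$ uniformly from $(0,1]$. Put $s$ in $S$ if the real interval $\big(z_i([1,s-1]),z_i([1,s])\big]$ contains a point of $\theta+\mathbb Z$. Then $S$ is a schedule, $\Pr(s\in S)=z_{is}$, and $S$ misses $[s+1,t]$ with probability $(1-z_i([s+1,t]))^+$. Its expected holding costs are therefore given by (5). □

By Property 1, the subproblems are the same in terms of $(y,z)$ for every formulation that describes the convex hull of each single item and links the items by $z_{is}\le y_s$. The results of this section thus also hold for the aggregated formulation with *all* $(l,S)$ inequalities.

We often *shift* the setups of item $i$ from a set $A$ of periods to a later period $p$. This means setting them to zero and raising $z_{ip}$ by $z_i(A)$, capped at 1. If $p=T+1$, they are just deleted. A shift does not increase the item's setup cost. Demands from period $p$ on can still be served, and by (5) their holding costs do not increase. To maintain (3), it suffices to raise $y_p$ by the largest shifted amount $z_i(A)$, again capped at 1. This amount is at most $y(A)$.

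The cost *charged to period $t$* is the setup cost in $t$ plus the holding cost of the demands of period $t$. It depends only on the setup variables in $[1,t]$.

**Property 2** *In an optimal solution of $(P_k)$, the cost charged to $[\alpha_k,T]$ is at most $C^*$.*

**Proof** Take an optimal plan, shift all its setups before $\alpha_k$ to $\alpha_k$, and insert the fixed values in $[1,\alpha_k-1]$. The result is feasible for $(P_k)$ and charges at most $C^*$ to $[\alpha_k,T]$. All solutions of $(P_k)$ charge the same cost to the earlier periods. □

The periods fixed in any one iteration are therefore charged at most $C^*$ in the final plan.

**Corollary 3** *Every forward scheme with $n$ iterations satisfies $C^H\le nC^*$.*

### 3.2 Time-varying holding costs

We show that two items suffice to attain Corollary 3 up to a constant factor. In the instance below, item 1 needs a full order soon, while item 2 is best off with half an order. A relaxed period can provide both, but a binary period cannot. The order therefore always looks better just beyond the window.

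Let $T\ge4\ell+4$, $m=T-3$, $\varepsilon=1/(10T)$ and $K_0=1$. Demands and holding costs that are not listed are zero.

- Item 1 has $K_1=0$. Its demands are $d_{1t}=1/(4\ell)$ for $t\in[1,m]$, $d_{1,T-1}=\varepsilon$ and $d_{1T}=1$. Its holding costs are $h_{11}=h_{1,T-2}=1$ and $h_{1m}=1/\varepsilon$.
- Item 2 has $K_2=2$, demands $d_{2,T-2}=\varepsilon$ and $d_{2T}=1$, and $h_{2t}=1$ for all $t$.

Let $H_t$ be the holding cost of $d_{1t}$. By (5) and $m-1\ge4\ell$, every solution satisfies

$$y([2,m])+\sum_{t=2}^mH_t\ge1,\qquad y_{T-2}+y_{T-1}+H_{T-1}\ge1,\qquad y_{T-1}+y_T+H_T\ge1.\tag{6}$$

Every schedule of item 2 costs at least 4. It costs at least 5 if it has an order in $[1,m]$ and none in $T$. By Property 1, item 2 therefore costs at least 4 in every solution, and at least $5-y_T$ if $z_{2s}=1$ for some $s\le m$.

Consider a forward scheme whose windows have at most $\ell$ periods. We claim that if $\beta_k<m$, every optimal solution of $(P_k)$ has $y([2,\beta_k])=0$ and $z_{21}=0$. Assume this holds for the earlier iterations. In comparing solutions we leave out two common terms: the joint setup in period 1 and the holding costs of the demands before $\alpha_k$.

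One feasible solution has
$$y_1=y_{\beta_k+1}=1,\qquad y_{T-2}=y_{T-1}=y_T=\tfrac12,$$
and no other joint setups. Item 1 uses $z_{1s}=y_s$. Item 2 uses the schedules $\{T-2\}$ and $\{\beta_k+1,T\}$ with probability $\frac12$ each. The joint setups cost $\frac52$, item 1 costs at most $\frac14+\frac\varepsilon2$, and item 2 costs at most $4+\frac{\varepsilon T}2$. The total is less than 7.

A solution that violates the claim falls into one of two cases.

- *Item 2 is not ordered in $[1,\beta_k]$.* Then $y([2,\beta_k])\ge1$, and the deadline of item 2 gives $y([\beta_k+1,T-2])\ge1$. With the third inequality of (6) and the cost of item 2, the total is at least $1+1+1+4=7$.
- *Item 2 is ordered in $[1,\beta_k]$.* Its cost plus $y_T$ is at least 5, and the second inequality of (6) contributes 1. If $y([2,\beta_k])\ge1$, the total is at least 7. Otherwise $z_{21}=1$, so $k=1$, and the first inequality of (6) supplies the last unit.

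This proves the claim. The first window that reaches period $m$ starts after period $m-\ell$, so the final plan has no order in $[2,m-\ell]$. Hence
$$C^H\ge5+\frac{m-\ell-1}{4\ell}\ge\frac T{4\ell}.$$
On the other hand, ordering item 1 in periods $1,2,T-1,T$ and item 2 in periods $2,T$ costs at most $8+\varepsilon T=8.1$. Together with Corollary 3, we have proved the following.

**Proposition 4** *For $T\ge4\ell+4$ there is a two-item instance on which every forward scheme with windows of at most $\ell$ periods has $C^H/C^*\ge T/(33\ell)$. In particular, with time-varying holding costs, the non-overlapping scheme of length $\ell$ has worst case ratio $\Theta(n)$, where $n=\lceil T/\ell\rceil$.*

### 3.3 Time-invariant holding costs

In the previous instance the heuristic orders too rarely. With time-invariant holding costs, we obtain the worst case by making it order too often.

#### 3.3.1 A lower bound

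Let $K_0=1$ and $h_{it}=1/\ell$ for all $i$ and $t$. We say that period $t$ lies at *time* $t/\ell$, so holding one unit costs 1 per unit of time. All demands will lie at integer times. A window of at most $\ell$ periods contains at most one integer time. In this subsection, schedules and half-open intervals refer to times.

The instance has two groups of items. The *chain items* make the relaxation regard one more early joint setup as almost free. The *trigger items* offer a tiny saving for committing to that setup. When the setup becomes binary the chain items do not use it, and the situation repeats.

**Two types of items** Fix an integer time $a$. Each item has integer parameters $0<u<u'\le a$ and a *first range* $F=(a-u',a-u]$. It has a small demand $\varepsilon$ at its deadline $a-u$. We denote its setup cost by $K$, and we assign it a *base cost* $b$ and a *discount* $\gamma$.

An item of *type A* may have any discount $\gamma>0$. It has demand $\gamma/(u'-u)$ at time $a$, and
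$$K=\frac{\gamma u'}{u'-u},\qquad b=2K.$$
Its *discount schedule* is $\{a-u\}$.

An item of *type B* has $\gamma=1$ and further integer parameters satisfying
$$0<v_0<v_1\le v_2\le u,\qquad v_1\ge1.1v_0,\qquad u'\ge1.1u.$$
Its *second range* is $Q=(a+v_0,a+v_2]$. Put
$$D=\frac{10}u,\qquad E=\frac{11}{v_1},\qquad e_1=E\,\frac{v_2-v_1}{v_2+u},\qquad e_2=E-e_1.$$
The item has demands $D,e_1,e_2$ at times $a,a+v_1,a+v_2$, and
$$K=e_1v_1+e_2v_2,\qquad b=3K.$$
Its discount schedules are $\{a-u,a+v_1\}$ and $\{a-u,a+v_2\}$. If $v_1=v_2$, these coincide and $e_1=0$.

**Property 5** *Ignore the holding cost of the demand $\varepsilon$. Then for both types:*

*(i) the schedule $\{t,a\}$ costs $b$ for every time $t\le a-u$, and the discount schedules cost $b-\gamma$;*

*(ii) every schedule costs at least $b-\gamma$;*

*(iii) a schedule that costs less than $b$ has its first order in $F$ and, for type B, an order in $Q$.*

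**Proof** Let the first order be at time $a-s$, where $s\ge u$.

For type A, a schedule with two or more orders costs at least $2K$, with equality for $\{t,a\}$. A single order costs $b-\gamma(u'-s)/(u'-u)$. All three claims follow.

For type B, a schedule with three or more orders costs at least $3K$. If the first order serves all demands, the cost is at least
$$2K+(D+E)s\ge2K+Ev_2\ge3K.$$
It remains to consider two orders, the second at time $a+v$ with $v\le v_2$. If $v\le0$, the cost is at least $3K$, with equality for $v=0$. Otherwise, using $e_1(v_1+u)=e_2(v_2-v_1)=K-Ev_1$, the cost equals
$$\begin{cases}b+Ds-Ev&\text{if }0<v\le v_1,\\ b+Ds-Ev_1+e_1(s-u)+e_2(v_2-v)&\text{if }v_1<v\le v_2.\end{cases}$$
Since $Du=10$ and $Ev_1=11$, this gives (i) and (ii). If $s\ge u'$ then $Ds\ge11$, and if $v\le v_0$ then $Ev\le10$. In both cases the cost is at least $b$, which gives (iii). □

The *saving* of an item in a solution is its base cost minus its cost. Properties 1 and 5 give

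$$\text{saving}\le\gamma\min\{1,\,y(F),\,y(Q)\},\tag{7}$$

where $y(Q)$ is omitted for type A. They also show that the saving is at most zero if the item has a full order at a time before $F$.

**The instance** Let $m=\lfloor T/(3\ell)\rfloor$ and $J=\lceil3\log_2m\rceil+2$. Define $w_0=1$ and $w_{j+1}=w_j+\lceil w_j/10\rceil$. Then $1.1w_j\le w_{j+1}\le2w_j$ and $w_{j+1}+10\le1.1(w_j+10)$. Hence
$$w_{2J+2}\le11\cdot1.1^{2J+2}=O(m^{0.83}).$$
We assume that $m$ is large enough for $w_{2J+2}\le m$. Put
$$a=m+w_{2J+2},\qquad f_j=a-w_{2j},\qquad q_j=a+w_j.$$
These times are ordered as
$$m=f_{J+1}<f_J<\dots<f_1=a-3<a<q_0<\dots<q_{2J-2}\le3m.$$
Let $F_j=(f_{j+1},f_j]$ and $Q_j=(q_{j-1},q_j]$. Table 1 lists the items of types A and B.

| Item | Type | First range | $\gamma$ | $(v_0,v_1,v_2)$ | Second range |
|---|---|---|---|---|---|
| Trigger $\tau\in[1,m]$ | A | $(\tau-1,\tau]$ | $g_\tau=(m+1-\tau)/m^3$ | | |
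| Root | A | $F_1$ | 1 | | |
| Parent of level $j\in[1,J-1]$ | B | $F_j$ | 1 | $(w_{2j-2},w_{2j-1},w_{2j})$ | $Q_{2j-1}\cup Q_{2j}$ |
| Child $p\in\{2j-1,2j\}$ of level $j$ | B | $F_{j+1}$ | 1 | $(w_{p-1},w_p,w_p)$ | $Q_p$ |

Table 1: The items of the instance. The root, the parents and the children are the chain items.

We add one *auxiliary item*, with zero setup cost and a single unit demand at time $a$. Finally, let $\varepsilon=1/(4Nam^3)$. The demands $\varepsilon$ then have total holding cost at most $m^{-3}/4$ in every solution.

Let $B$ be the sum of all base costs. A trigger has $b\le4/m$ and the root has $b=5$. An item of type B has $11\le K\le11v_2/v_1\le22$. Thus $B=\Theta(\log m)$. Ordering all items at times 1 and $a$ shows that

$$C^*\le B+2+m^{-3}/4=O(\log m).\tag{8}$$

**The behavior of the heuristic** The next property bounds the future cost from below, whichever chain items have been ordered so far.

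**Property 6** *Let $\tau\in[0,m-1]$. Consider a solution whose setup variables are binary up to time $\tau$, and let $\nu=y((\tau,m])$. Let $G$ be the joint setup cost after time $\tau$, plus the cost of the auxiliary item, minus the savings of the chain items. Then $G\ge\max\{1,\nu\}$.*

**Proof** The cost of the auxiliary item plus $y((a-1,a])$ is at least 1. Let $\rho_0$ be the saving of the root. Let $\rho_j$ be the saving of the three items of level $j$ minus $y(Q_{2j-1}\cup Q_{2j})$. Since the time intervals involved are disjoint,
$$G\ge\nu+\sum_{j=1}^Jy(F_j)+1-\rho_0-\sum_{j=1}^{J-1}\rho_j.$$

Call a chain item *waiting* if it has no order up to time $\tau$. Only waiting chain items can have a positive saving. By (7), $\rho_0\le1$. Applying (7) with the second ranges of the children and the first range of the parent gives $\rho_j\le y(F_j)$. If neither child of level $j$ is waiting, applying (7) with the second range of the parent gives $\rho_j\le0$.

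If no chain item is waiting, it follows that $G\ge\nu+1$. Otherwise, let $j^*$ be the largest index such that some waiting item has deadline $f_{j^*}$. The children of the levels $j\ge j^*$ are not waiting, so
$$G\ge\nu+\sum_{j\ge j^*}y(F_j)=y((\tau,f_{j^*}]).$$
This is at least $\nu$. It is also at least 1, because a waiting item has deadline $f_{j^*}$. □

**Property 7** *Consider a forward scheme with windows of at most $\ell$ periods, and an iteration whose window ends before time $m$. Up to the end of the window, every optimal solution has joint setups exactly at the integer times. At each such time $\tau$, trigger $\tau$ is ordered, and no other item with positive setup cost is ordered.*

**Proof** By induction, the fixed periods follow this pattern.

Suppose the window contains a joint setup at a non-integer time. If it serves no demand, deleting it lowers the cost. Otherwise, shifting it with all its items to the next integer time strictly lowers the holding cost and does not raise the setup cost. So no such setup exists, and we are done if the window contains no integer time.

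Now let the window contain the integer time $\tau\le m-1$. Trigger $\tau$ has reached its deadline and must be ordered. Put $\Gamma=\tau+B-(g_1+\dots+g_\tau)$.

*A feasible solution.* Follow the pattern up to time $\tau$. After that, use the following joint setups:

- value 1 at times $\tau+1$ and $a$;
- value $2^{1-j}$ at time $f_j$, for $j\in[1,J]$;
- value $2^{-j}$ at times $q_{2j-1}$ and $q_{2j}$, for $j\in[1,J-1]$.

Triggers $1,\dots,\tau+1$ and the root use their discount schedules. The parent of level $j$ uses each of its two discount schedules with probability $2^{-j}$. Each child of level $j$ uses its discount schedule with probability $2^{-j}$. All remaining probability, including that of the later triggers, goes to the schedule $\{\tau+1,a\}$. The auxiliary item is ordered at time $a$.

This solution is feasible for the subproblem. With $\Sigma=\sum_{j=1}^{J-1}2^{1-j}$, its joint setups after time $\tau$ cost $2+2^{1-J}+2\Sigma$, while the chain items collect discounts of $1+2\Sigma$. Since $2^{1-J}\le m^{-3}/2$, its cost is at most

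$$\Gamma+1+2^{1-J}-g_{\tau+1}+\tfrac14m^{-3}\le\Gamma+1-g_{\tau+1}+\tfrac34m^{-3}.\tag{9}$$

*Trigger $\tau+1$ is not ordered at time $\tau$.* If it were, its saving would be at most zero. By (7), the later triggers would together save at most $g_{\tau+2}\nu$, where $g_{m+1}=0$. By Property 6, the cost would be at least
$$\Gamma+\max\{1,\nu\}-g_{\tau+2}\nu\ \ge\ \Gamma+1-g_{\tau+2}\ =\ \Gamma+1-g_{\tau+1}+m^{-3},$$
which exceeds (9).

*No other item with positive setup cost is ordered at time $\tau$.* The deadline of trigger $\tau+1$ now forces $y((\tau,\tau+1])\ge1$. Shift all setups strictly between times $\tau$ and $\tau+1$ to time $\tau+1$. The solution remains optimal and has a full joint setup at time $\tau+1$. Only trigger $\tau$ has demand at time $\tau$. An order of another item with positive setup cost at time $\tau$ could therefore be shifted to $\tau+1$, or deleted if it serves no demand. Either change would strictly lower the cost. □

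The first window that reaches time $m$ starts after time $m-1$. The final plan thus has joint setups at times $1,\dots,m-1$, and $C^H\ge m-1$. Comparing with (8), we obtain the lower bound.

**Proposition 8** *There is a constant $c>0$ such that, whenever $T/\ell$ is sufficiently large, some instance with time-invariant setup and holding costs and $O(T/\ell)$ items satisfies*
$$\frac{C^H}{C^*}\ge c\,\frac{T/\ell}{\log(T/\ell)}$$
*for every forward scheme with windows of at most $\ell$ periods.*

#### 3.3.2 A matching upper bound

The chain items make a joint setup appear to cost only a small fraction $\delta$ of its true cost, and their own setup costs are of order $K_0\log(1/\delta)$. The next property is the reason why no cheaper group of items can do this.

**Property 9** *Let $0<\delta<1/e$ and $\lambda=\ln(1/\delta)-1$, and assume $\sum_{i=1}^NK_i\le\lambda K_0$. For any numbers $0\le\mu_i\le1$ there is a $u$ with $\delta\le u\le1$ such that*
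$$\sum_{i:\ \mu_i<u}K_i\mu_i\le K_0(u-\delta).$$

**Proof** Suppose the left side is larger for every such $u$. Divide by $u^2$ and integrate from $\delta$ to 1. On the left, item $i$ contributes at most $K_i\mu_i/\max\{\mu_i,\delta\}\le K_i$. The right side becomes $K_0(\lambda+\delta)$. This contradicts the assumption. □

Now let $h_{it}=h_i$ for all $t$. Consider the non-overlapping scheme of length $\ell$, and put $n=\lceil T/\ell\rceil$ and $r=\lceil\sqrt n\rceil$. Let $\sigma_k$ be the solution found for $(P_k)$, and let $\sigma_0$ be an optimal LP solution. Denote their costs by $V_k$, so that $V_0\le C^*$ and $V_n=C^H$. We will bound $V_k-V_{k-1}$ by rounding $\sigma_{k-1}$ in $I_k$.

Fix an optimal plan. Let $S_k^*$ and $H_k^*$ be the setup and holding costs that it charges to $I_k$. Let $A_k$ be the set of items that have their deadline in $I_k$ or that the optimal plan orders in one of the windows $k-r,\dots,k$. Here and below, window indices outside $[1,n]$ are disregarded.

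If $i\notin A_k$, the optimal plan holds each demand of item $i$ in $I_k$ for at least $r\ell$ periods. No solution holds it for more than $T\le r^2\ell$ periods. Therefore:

$$\text{for } i\notin A_k,\text{ a demand of } i\text{ in } I_k\text{ never costs more than } r\text{ times its holding cost in the optimal plan.}\tag{10}$$

Define the error terms
$$R_k=S_k^*+rH_k^*+\sum_{i\in A_k}K_i+\frac{2C^*}r.$$
Each order of the optimal plan puts its item in at most $r+1$ of the sets $A_k$. Each item has one deadline, and $\sum_{i=1}^NK_i\le C^*$. Hence

$$\sum_{k=1}^nR_k\le rC^*+(r+2)C^*+2rC^*=(4r+2)C^*.\tag{11}$$

Call window $k$ *quiet* if the optimal plan has no joint setup in the windows $k-r,\dots,k+r$. In a quiet window, the argument for (10) applies to every item. Call window $k$ *forced* if it contains the deadline of an item that the heuristic has not ordered before $I_k$.

**Property 10** *Let $\delta$ and $\lambda$ be as in Property 9.*

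*(i) For every window, $V_k-V_{k-1}\le2K_0+R_k$.*

*(ii) For a quiet window that is not forced, $V_k-V_{k-1}\le R_k$.*

*(iii) For a quiet forced window, $V_k-V_{k-1}\le(1-\delta)K_0+R_k$, provided that $\sum_{i=1}^NK_i\le\lambda K_0$.*

**Proof** In each case we turn $\sigma_{k-1}$ into a feasible solution of $(P_k)$. Let $p=\beta_k+1$.

(i) Shift all setups of $I_k$ to $p$, raising $y_p$ by at most 1. Then insert the setups that the optimal plan has in $I_k$, and add an order of all items of $A_k$ in period $\alpha_k$. The setup cost rises by at most $2K_0+S_k^*+\sum_{i\in A_k}K_i$.

Demands in $I_k$ of items in $A_k$ now cost no more than in the optimal plan. Any other item with demand in $I_k$ has its deadline before $I_k$. It therefore has an order in the fixed periods, and (10) applies. Later demands do not become more expensive.

(ii) Shift all setups of $I_k$ to $p$. This does not raise the setup cost, and it is feasible because the window is not forced. The demands in $I_k$ then cost at most $rH_k^*$.

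(iii) Let $\mu_i=(1-z_i(I_k))^+$ in $\sigma_{k-1}$. Take $u$ from Property 9 and put $U=\{i:\mu_i<u\}$. For each $i\in U$, replace its setups in $I_k$ by one order in period $\alpha_k$, which serves everything that they served. Shift the setups of the other items from $I_k$ to $p$. These items have $z_i(I_k)\le1-u$, so it suffices to raise $y_p$ by $1-u$.

An item with demand in $I_k$ and no earlier order has $\mu_i=0$ and belongs to $U$. The new solution is therefore feasible. Since the window is forced, such an item exists, and so $\sigma_{k-1}$ has $y(I_k)\ge1$. This pays for the joint setup in $\alpha_k$. The setup cost thus rises by at most
$$K_0(1-u)+\sum_{i\in U}K_i\mu_i\le(1-\delta)K_0.$$

The demands in $I_k$ cost at most $rH_k^*$. It remains to consider the units of items in $U$ that are ordered in $I_k$ and demanded after $I_k$. Each is now held for at most $\ell$ additional periods.

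- If its demand lies in the windows $k+1,\dots,k+r$, the optimal plan holds it for at least $r\ell$ periods, because window $k$ is quiet. These units add at most $C^*/r$.
- If its demand lies later, $\sigma_{k-1}$ already holds it for at least $r\ell$ periods. By Property 2, or by $V_0\le C^*$ if $k=1$, these units also add at most $C^*/r$.

All these holding costs are covered by $R_k$. □

Let $n>e^4$ and choose $\delta=n^{-1/4}$, so that $\lambda=\frac14\ln n-1>0$. We distinguish two cases.

First suppose $K_0\le C^*/\lambda$. Then Property 10(i) and (11) give
$$C^H\le\Big(\frac{2n}\lambda+4r+3\Big)C^*.$$

Now suppose $K_0>C^*/\lambda$. Then $\sum_{i=1}^NK_i\le C^*<\lambda K_0$, so Property 10(iii) applies. The optimal plan has at most $C^*/K_0$ joint setups, so at most $(2r+1)C^*/K_0$ windows are not quiet. Let $M$ be the number of quiet forced windows. The final plan has a joint setup in each of them, and hence $K_0M\le C^H$. Summing the bounds of Property 10 gives
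$$\begin{aligned}C^H&\le C^*+(4r+2)C^*+2(2r+1)C^*+(1-\delta)K_0M\\&\le(8r+5)C^*+(1-\delta)C^H.\end{aligned}$$
Thus $C^H\le(8r+5)n^{1/4}C^*=O(n^{3/4})\,C^*$ in this case.

Combining the two cases with Proposition 8 yields our main result.

**Proposition 11** *With time-invariant setup and holding costs, the non-overlapping scheme of length $\ell$ satisfies*
$$C^H\le(8+o(1))\,\frac n{\ln n}\,C^*\qquad\text{as } n=\lceil T/\ell\rceil\to\infty,$$
*uniformly in $\ell$ and in the instance. If the number of items is unrestricted, its worst case ratio is $\Theta(n/\log n)$.*

## 4 Observations from the analysis

### 4.1 Impact of the integrality gap

The relaxation is very accurate on the instance of Section 3.3.1. Apply Property 6 with $\tau=0$, and note that by (7) the triggers together save at most $g_1\nu$. This gives
$$C^{LP}\ge B+1-g_1.$$
By (8), the difference $C^*-C^{LP}$ is at most 2, the cost of two joint setups. Since $B=\Theta(\log m)$, we have $C^*/C^{LP}=1+O(1/\log m)$.

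Yet the heuristic loses $m-O(\log m)$. The gap is not paid once, because each iteration moves the fractional part of the solution beyond the window, where it causes another loss. Thus even an integrality gap arbitrarily close to 1 does not imply a ratio that is bounded independently of the horizon.

### 4.2 Impact of a weight on the relaxed periods

The repeated loss can be prevented by making the relaxed periods more expensive. In the *weighted heuristic*, the objective of $(P_k)$ is changed so that the cost charged to every period after $\beta_k$ is multiplied by 3. The variables and constraints remain the same. Holding costs may again vary over time.

For a solution $\sigma$, let $W_t(\sigma)$ be the cost charged to $[1,t]$ plus three times the cost charged to $[t+1,T]$. The weighted subproblem $(P_k)$ minimizes $W_{\beta_k}$.

**Property 12** *Let $\sigma$ have binary setup variables before period $t$. Then there is a solution $\sigma'$ with the same setups before $t$, binary setups in $t$, and $W_t(\sigma')\le W_{t-1}(\sigma)$.*

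**Proof** Let $D_i$ be the holding cost of $d_{it}$ when it is served from the last order of item $i$ before $t$. If there is no such order, put $D_i=0$; in that case $d_{it}=0$ or $z_{it}=1$. Period $t$ contributes
$$3K_0y_t+\sum_i\big(3K_iz_{it}+3D_i(1-z_{it})\big)$$
to $W_{t-1}(\sigma)$. We use this amount to pay for period $t$ in $\sigma'$, and for three times the setup cost added to period $t+1$.

If $y_t\le\frac23$, shift all setups of period $t$ to $t+1$. The joint setup requires at most $3K_0y_t$. Item $i$ requires at most $3K_iz_{it}+D_i$, and $D_i\le3D_i(1-z_{it})$.

If $y_t>\frac23$, order the items with $z_{it}\ge\frac13$ in period $t$ and shift the others to $t+1$. The joint setups require at most $K_0+3\cdot\frac13K_0\le3K_0y_t$. An ordered item requires $K_i\le3K_iz_{it}$. A shifted item is paid for as in the first case.

In both cases, items with $z_{it}=1$ are ordered in $t$, so $\sigma'$ is feasible. □

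Apply Property 12 to the solution of iteration $k-1$, successively for $t=\beta_{k-1}+1,\dots,\beta_k$. The result is feasible in iteration $k$, so the optimal weighted value never increases. For $k=1$ we start from an optimal LP solution, with $\beta_0=0$ and $W_0=3C^{LP}$. In the last iteration, the weighted value is the true cost of the plan.

**Proposition 13** *With time-invariant setup costs, the weighted heuristic satisfies $C^H\le3C^{LP}\le3C^*$ for every forward scheme, whatever its window lengths and overlaps.*

## 5 Conclusion and future research

Describing the convex hull of every single item does not give forward Relax and Fix a constant worst case ratio once the items share a setup. For the JRP with time-invariant setup costs and $n$ non-overlapping windows of equal length, the ratio is $\Theta(n)$ in general and $\Theta(n/\log n)$ with time-invariant holding costs. A constant weight on the relaxed periods does give a constant ratio. These are worst case statements, and we have not tested the weighted heuristic computationally.

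Several questions remain. For overlapping windows, our lower bounds depend on $T/\ell$, whereas Corollary 3 depends on the number of iterations, which may be much larger. The time-invariant instance uses a growing number of items, so the ratio for a fixed number of items is open in that setting. We do not know the best weight in Section 4.2. Finally, our analysis does not cover the variant that fixes only the joint setups and leaves the item setups relaxed until the end.

## References

Absi, N. and W. van den Heuvel (2019). Worst case analysis of Relax and Fix heuristics for lot-sizing problems. *European Journal of Operational Research 279*(2), 449–458.

Akartunalı, K. and A. J. Miller (2009). A heuristic approach for big bucket multi-level production planning problems. *European Journal of Operational Research 193*(2), 396–411.

Arkin, E., D. Joneja, and R. Roundy (1989). Computational complexity of uncapacitated multi-echelon production planning problems. *Operations Research Letters 8*(2), 61–66.

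Barany, I., T. J. Van Roy, and L. A. Wolsey (1984). Uncapacitated lot-sizing: The convex hull of solutions. *Mathematical Programming Study 22*, 32–43.

Belvaux, G. and L. A. Wolsey (2000). bc-prod: A specialized branch-and-cut system for lot-sizing problems. *Management Science 46*(5), 724–738.

Bienkowski, M., J. Byrka, M. Chrobak, Ł. Jeż, D. Nogneng, and J. Sgall (2014). Better approximation bounds for the joint replenishment problem. In *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, pp. 42–54.

Federgruen, A., J. Meissner, and M. Tzur (2007). Progressive interval heuristics for multi-item capacitated lot-sizing problems. *Operations Research 55*(3), 490–502.

Federgruen, A. and M. Tzur (1994). The joint replenishment problem with time-varying costs and demands: Efficient, asymptotic and ε-optimal solutions. *Operations Research 42*(6), 1067–1086.

Joneja, D. (1990). The joint replenishment problem: New heuristics and worst case performance bounds. *Operations Research 38*(4), 711–723.

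Krarup, J. and O. Bilde (1977). Plant location, set covering and economic lot size: An $O(mn)$-algorithm for structured problems. In *Optimierung bei graphentheoretischen und ganzzahligen Problemen*, pp. 155–180. Birkhäuser.

Levi, R., R. Roundy, and D. B. Shmoys (2006). Primal-dual algorithms for deterministic inventory problems. *Mathematics of Operations Research 31*(2), 267–284.

Levi, R., R. Roundy, D. B. Shmoys, and M. Sviridenko (2008). A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Science 54*(4), 763–776.

Pochet, Y. and L. A. Wolsey (1994). Polyhedra for lot-sizing with Wagner-Whitin costs. *Mathematical Programming 67*, 297–323.

Pohl, I. (1970). Heuristic search viewed as path finding in a graph. *Artificial Intelligence 1*, 193–204.

Wolsey, L. A. (1998). *Integer Programming*. Wiley.
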